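# Publishing Minimum Cuts under Local Weight Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, how accurately a minimum cut can be published under local weight differential privacy. In this model the graph is public, and each node sanitizes the weights of its incident edges before they reach the server. For every connected graph $G$ on $n\ge3$ nodes with nonnegative integer weights, and every budget $\varepsilon\le1/40$, the optimal additive error is $\sqrt{b(G)}/\varepsilon$ up to factors polylogarithmic in $n$. Here $b(G)$ is the size of the largest matching contained in an inclusion-minimal cut. The lower bound allows any number of rounds. The upper bound uses $O(\log n)$ rounds and, in general, exponential time at the server. Polynomial time suffices on planar and bounded-degree graphs, and it suffices for error $\tilde O(\sqrt n/\varepsilon)$ on every graph. We also show that no constant number of rounds attains the optimal error on the complete graph. There, $r$ rounds force error $\Omega(n^{1/2+8^{-r}/6}/\varepsilon)$, and $\Theta(\log\log n)$ rounds are necessary and, with unrestricted server computation, sufficient for error $\tilde O(\sqrt n/\varepsilon)$.

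## 1 Introduction

Differential privacy [8] limits what a published statistic reveals about any one individual. Its local version [19] removes the trusted curator, since every participant randomizes its own messages. For graphs, the usual local notion is local edge differential privacy, in which each node protects its adjacency list [10, 14].

In road and communication networks the edges are known to everyone, and the secret is how heavily they are used. Sealfon [25] formalized this setting with a curator, a public topology and private weights. Pfisterer, Hillebrand and Suppakitpaisarn [23] introduced its local counterpart, *local weight differential privacy* (LWDP), as a way to remove the curator from the study of paths, synthetic graphs and cuts. They count triangles whose weight lies below a threshold. Their protocol has two rounds, and it uses the public topology to decide which node reports which triangle. Under local edge privacy, Chen and Peng [5] later showed that two rounds give the optimal dependence on $n$ for counting any fixed subgraph.

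A subgraph count is a sum of terms that each involve a few edges. Much less is known about global properties of a network. Perhaps the most basic one is whether some *cut* lies below a threshold, which is the minimum cut problem.

With a curator, Gupta et al. [11] find a minimum cut up to additive error $O(\log n/\varepsilon)$. To our knowledge the problem has not been studied in either local model. Adding noise to every edge preserves all cuts up to $O(n^{3/2}/\varepsilon)$ [12]. Better methods for releasing all cuts of an arbitrary graph cannot give sublinear error, even with a curator and multiplicative slack [20]. Finding a minimum $s$–$t$ cut also requires linear error with a curator [6].

### 1.1 Our contributions

Throughout, $G$ is connected with $n\ge3$ nodes, the weights are nonnegative integers, and $\varepsilon\le1$. A *bond* is a cut both of whose sides induce connected subgraphs. Let $b(G)$ be the size of the largest matching contained in a bond. It equals $1$ for trees, is at most $2$ for cycles, and is at most $k$ if $G$ has a vertex cover of size $k$. It equals $\lfloor n/2\rfloor$ for ladders and complete graphs.

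**We characterize the optimal error on every topology in Sections 3 and 4.** An $O(\log n)$-round protocol publishes a cut and the minimum cut value with error $\tilde O(\sqrt{b(G)}/\varepsilon)$. For every $G$ and every $\varepsilon\le1/40$, either task requires error $\Omega(\sqrt{b(G)}/\varepsilon)$, however many rounds are used. When the minimum cut exceeds the error bound, the protocol also publishes synthetic weights that approximate all cuts multiplicatively.

The server takes exponential time in general. A polynomial-time variant has error $\tilde O(\sqrt{\min\{n,b(G)d_{\max}\}}/\varepsilon)$, where $d_{\max}$ is the maximum degree. Another has error $\tilde O(\sqrt{b(G)}/\varepsilon)$ on planar graphs. Taking $G=K_n$ shows that, for a fixed budget, the edge connectivity of a simple graph has optimal error $\tilde\Theta(\sqrt n)$ under local edge privacy.

**We determine how much interaction the optimal worst-case error requires in Section 5.** On $K_n$, every $r$-round protocol has error $\Omega(n^{1/2+8^{-r}/6}/\varepsilon)$. Thus two rounds, or any constant number, lose a polynomial factor. A second protocol, with an exponential-time server, reaches error $\tilde O(\sqrt n/\varepsilon)$ in $O(\log\log n)$ rounds. The two bounds on the number of rounds match up to a constant factor.

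The algorithm maintains a spanning tree. One round measures every cut, with error proportional to the number of tree edges that cross it. The server then draws a tree that crosses the apparently light cuts rarely, and the next round measures those cuts more accurately.

Several ingredients come from earlier work. Reducing minimum cuts to cuts that cross a tree rarely is due to Karger [17], and Mukhopadhyay and Nanongkai [21] evaluate such cuts by range queries. Gupta et al. [11] combined privacy with cut counting and with adding public weight. Our clusters resemble the binary-tree mechanism [4, 9] and Sealfon's decomposition for distances on trees [25]. Refining a graph estimate by repeated sampling appears in streaming sparsification [16]. Assigning public substructures to reporting nodes follows [23], and optimality for each public topology was studied for private spanning trees in [13]. The lower bound of Section 4 is a form of the local summation bound [2], used for graphs in [10, 23]. Round hierarchies for local privacy are known for pointer chasing [15].

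## 2 Preliminaries

### 2.1 Problem definition

Let $G=(V,E)$ be public and let $w\in\mathbb Z_{\ge0}^E$. Node $v$ knows the vector $w^v$ of its incident weights. A *cut* is a set $\emptyset\ne S\subsetneq V$, and $\delta S$ is the set of edges leaving it. For nonnegative weights $y$, let $y(\delta S)$ be the weight of the cut and let $\lambda(y)=\min_S y(\delta S)$. For a tree or path $T$ on $V$, let $T(\delta S)$ count its edges that cross $S$. A node set is *connected* if it induces a connected subgraph of $G$.

We write $\lambda=\lambda(w)$, $b=b(G)$ and $h=\lceil\log_2n\rceil+1$. The notation $\tilde O$ hides factors polylogarithmic in $n$.

**Definition 1.** A value $\hat\lambda$ has error at most $\alpha$ if $|\hat\lambda-\lambda|\le\alpha$. A cut $\hat S$ has error at most $\alpha$ if $w(\delta\hat S)\le\lambda+\alpha$.

Our protocols output both a value and a cut. Our lower bounds apply to each output separately.

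### 2.2 Local weight differential privacy

**Definition 2 (LWDP [23]).** A randomized query to $v$ has budget $\varepsilon'$ if changing $w^v$ by one unit in $\ell_1$ changes the probability of any set of answers by a factor of at most $e^{\varepsilon'}$. In each round the server chooses queries based on public coins and earlier rounds, and the nodes answer with independent fresh randomness. A protocol is $\varepsilon$-LWDP if, along every transcript, the budgets spent at each node sum to at most $\varepsilon$.

We use discrete Laplace noise of scale $s\ge1$, which has $\Pr[Z=i]\propto e^{-|i|/s}$. Adding it to each coordinate of an integer vector of $\ell_1$-sensitivity $\Delta$ spends budget $\Delta/s$. For $m$ independent such variables and coefficients $|c_i|\le2$, Bernstein's inequality gives an absolute constant $C_0$ with

$$\Pr\Big[\big|\textstyle\sum_i c_iZ_i\big|>C_0s(\sqrt{mt}+t)\Big]\le2e^{-t}.\tag{1}$$

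### 2.3 Cuts and thin trees

We use the cut counting theorem [18]: if $\lambda(y)>0$ and $a\ge1$ is an integer, at most $n^{2a}$ bipartitions have weight at most $a\lambda(y)$.

**Lemma 1.** If $A$ and $B$ are disjoint connected sets, the edges between them contain no matching larger than $b$. Hence they have a vertex cover of size at most $b$.

*Proof.* Add the remaining nodes one at a time to a side that contains a neighbor. This extends $(A,B)$ to a bond. The second claim is König's theorem. ∎

**Lemma 2 (Thin trees).** Let $\lambda(y)>0$ and $\theta=60\ln n$. With probability at least $1-3n^{-6}$, a polynomial-time algorithm finds a spanning tree $T$ in the support of $y$ such that $T(\delta S)\le\theta\,y(\delta S)/\lambda(y)$ for every cut $S$.

This standard fact is proved in Appendix A. Sharper forms are known [1, 22], but they affect only logarithmic factors here and we do not use them.

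## 3 Iterative algorithm for publishing a minimum cut

> **Algorithm 1: Iterative algorithm for minimum cut**
>
> **Input:** public $G$, private $w$, budget $\varepsilon$, number of rounds $1\le r\le\log_2n$
>
> 1. **Server:** choose any spanning tree $T_1$ of $G$.
> 2. For $j=1,\dots,r$:
>    - **Server:** compute the clusters of $T_j$ and assign edges to nodes (Section 3.1).
>    - **Node $v$:** release its assigned sums with budget $\varepsilon/r$ (Section 3.2).
>    - **Server:** fit weights $y_j$ to the answers, and draw $T_{j+1}$ from $y_j$ by Lemma 2.
> 3. **Server:** return $\hat\lambda=\min_j\lambda(y_j)$, a cut $\hat S$ attaining this value, and $y_r$.

### 3.1 Clusters and task assignments

Root the current tree $T$ arbitrarily. The proofs of the two lemmas in this section are in Appendix A.

**Lemma 3 (Clusters).** One can compute in polynomial time a family $\mathcal D$ of $n$ connected sets, any two of which are nested or disjoint, with the following properties.

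- (a) Every node lies in at most $h$ clusters.
- (b) $T(\delta D)\le h$ for every $D\in\mathcal D$.
- (c) Every cut $S$ that avoids the root satisfies $\mathbf 1_S=\sum_D x_S(D)\mathbf 1_D$, for a vector $x_S\in\{-1,0,1\}^{\mathcal D}$ with at most $h\,T(\delta S)$ nonzero entries.

Define the symmetric matrix

$$M(w)_{CD}=\sum_{uv\in E}w_{uv}\big(\mathbf 1_C(u)-\mathbf 1_C(v)\big)\big(\mathbf 1_D(u)-\mathbf 1_D(v)\big),\qquad C,D\in\mathcal D.$$

Then $w(\delta S)=x_S^\top M(w)x_S$, and only edges of $\delta C\cap\delta D$ contribute to $M(w)_{CD}$.

For each unordered pair $\{C,D\}$, including $C=D$, the server computes a minimum vertex cover of the bipartite edge set $\delta C\cap\delta D$. Let $\tau_{CD}$ be its size. For this pair, each edge of $\delta C\cap\delta D$ is assigned to one endpoint in the cover.

### 3.2 Noisy releases

For each pair $\{C,D\}$, each node of the cover releases its share of $M(w)_{CD}$ plus noise of scale $s=4h^2r/\varepsilon$. Summing the shares gives a symmetric matrix $\hat M$ whose $CD$ entry contains $\tau_{CD}$ noise variables.

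The server finds $u\in\mathbb R_{\ge0}^E$ such that

$$|u(\delta S)-x_S^\top\hat Mx_S|\le\tfrac\eta4\,T(\delta S)\quad\text{for every cut $S$ avoiding the root},\tag{2}$$

where $\eta$ is given below. If there is no solution it takes $u=0$. It then sets $y=u+\frac\eta2\mathbf 1_T$.

**Lemma 4 (One round).** For a suitable $\eta=O(r\sqrt b\,\log^{9/2}n/\varepsilon)$, with probability at least $1-n^{-4}$ every cut satisfies

$$w(\delta S)\le y(\delta S)\le w(\delta S)+\eta\,T(\delta S).$$

### 3.3 Analysis of the iterative algorithm

**Theorem 1 (Privacy of Algorithm 1).** Algorithm 1 is $\varepsilon$-LWDP.

*Proof.* By Lemma 3(a), an edge leaves at most $2h$ clusters. It therefore enters at most $4h^2$ of a node's sums in one round, each with coefficient $\pm1$. Each round spends budget $\varepsilon/r$. ∎

**Theorem 2 (Precision of Algorithm 1).** There is $\alpha=O(r\,n^{1/r}\sqrt b\,\log^{11/2}n/\varepsilon)$ such that, with probability at least $1-1/n$, both $\hat\lambda$ and $\hat S$ have error at most $\alpha$. If $\lambda\ge\alpha$, then on the same event

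$$w(\delta S)\le y_r(\delta S)\le(1+\alpha/\lambda)\,w(\delta S)\quad\text{for every cut }S.$$

For $r=\lfloor\log_2n\rfloor$ this gives $\alpha=\tilde O(\sqrt b/\varepsilon)$.

*Proof.* Condition on the success of Lemmas 2 and 4 in every round. Put $q=n^{1/r}\ge2$, $\Lambda=\theta\eta q$ and $\alpha=2\Lambda$. Each $y_j$ dominates $w$ on cuts, so $\lambda\le w(\delta\hat S)\le\hat\lambda$. If some $\lambda(y_j)<\Lambda$, the error bounds follow at once. This case cannot occur when $\lambda\ge\alpha$.

Otherwise $\lambda(y_j)\ge L:=\max\{\lambda,\Lambda\}$ for all $j$. Every cut then satisfies

$$T_{j+1}(\delta S)\le\frac{\theta\,y_j(\delta S)}{L}\le\frac{\theta\,w(\delta S)}{L}+\frac{T_j(\delta S)}{q}.$$

Since $T_1(\delta S)\le n$, we get $T_r(\delta S)\le2\theta\,w(\delta S)/L+q$. Lemma 4 gives

$$y_r(\delta S)\le w(\delta S)+2\theta\eta\,\frac{w(\delta S)}{L}+\eta q\le w(\delta S)+\Lambda\,\frac{w(\delta S)}{L}+\Lambda.$$

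For a minimum cut of $w$, the right side is at most $\lambda+\alpha$. If $\lambda\ge\alpha$, then $L=\lambda\le w(\delta S)$, and the right side is at most $(1+\alpha/\lambda)w(\delta S)$ for every $S$. ∎

## 4 Assignment cost and the public topology

A cut that crosses $T$ in $k$ places involves about $k$ clusters, and hence about $k^2$ entries of $\hat M$. Lemma 4 needs these entries to contain only $\tilde O(kb)$ noise variables in total. The next two lemmas show that they do. All proofs for this section are in Appendix B.

**Lemma 5.** Let $C_1,\dots,C_k$ be disjoint connected sets, and let $\nu_{ij}$ be the size of a maximum matching between $C_i$ and $C_j$. Then $\sum_{i<j}\nu_{ij}\le8kb(1+\ln b)$.

**Lemma 6 (Assignment cost).** For every $\mathcal K\subseteq\mathcal D$, we have $\sum_{C,D\in\mathcal K}\tau_{CD}=O(h^2b\,|\mathcal K|)$.

The same parameter gives a lower bound on every graph.

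**Theorem 3 (Lower bound on every topology).** Suppose an $\varepsilon$-LWDP protocol on $G$, with any number of rounds, outputs a value or a cut of error at most $\alpha$ with probability at least $2/3$ on every input. Then

$$\alpha\ge\frac12\left\lfloor\frac{\sqrt b}{40\varepsilon}\right\rfloor.$$

In particular, $\alpha\ge\sqrt b/(160\varepsilon)$ when $\varepsilon\le1/40$.

**Polynomial time.** The system (2) has exponentially many constraints. It can be replaced by a system of polynomial size, at no polynomial loss in error on planar and bounded-degree graphs.

**Theorem 4 (Computation time).** Algorithm 1 has a polynomial-time variant that satisfies Theorem 1, and satisfies Theorem 2 with

$$\alpha=\tilde O\big(n^{1/r}\sqrt{\min\{n,\,b\,d_{\max}\}}/\varepsilon\big).$$

If $G$ is planar, it has a polynomial-time variant with $\alpha=\tilde O(n^{1/r}\sqrt b/\varepsilon)$.

## 5 Number of rounds

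Algorithm 1 shrinks the excess number of crossings by a fixed factor in each round. If we only ask for the worst-case error, this number can instead be raised to the power $3/4$ every five rounds. Small sets are measured much more accurately than large ones. Moreover, every cut differs from a member of a small family only by small sets of low total boundary.

**Theorem 5 (Few rounds suffice).** On every $n$-node graph there is an $\varepsilon$-LWDP protocol with $O(\log\log n)$ rounds whose value and cut have error $\tilde O(\sqrt n/\varepsilon)$ with probability at least $1-1/n$. Its server may use exponential time.

For the converse we hide a sequence of ever coarser partitions. In each round the server can learn only one more of them.

**Theorem 6 (Many rounds are needed).** There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $r\ge1$ and $\varepsilon\le1$. If an $r$-round $\varepsilon$-LWDP protocol on $K_n$ outputs a value or a cut of error at most $\alpha$ with probability at least $2/3$ on every input, then

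$$\alpha\ge c\,n^{1/2+8^{-r}/6}/\varepsilon.$$

Error $\tilde O(\sqrt n/\varepsilon)$ therefore requires $8^r=\Omega(\log n/\log\log n)$, that is, $r=\Omega(\log\log n)$. The proofs are in Appendices C and D.

## 6 Conclusion

Under local weight differential privacy, one parameter of the public topology determines the error of minimum cut up to polylogarithmic factors. On the complete graph, attaining this error takes $\Theta(\log\log n)$ rounds. We have not optimized the logarithmic factors. It remains open whether error $\tilde O(\sqrt{b(G)}/\varepsilon)$ can be reached on every graph in polynomial time, or in $O(\log\log n)$ rounds.

## Appendix A: Analysis of the iterative algorithm

*Proof of Lemma 2.* Independently for each edge $e$, take a Poisson number of copies with mean $30\ln n\cdot y_e/\lambda(y)$. Consider a cut with $a\le y(\delta S)/\lambda(y)<a+1$. The number of copies crossing it is zero, or exceeds twice its mean, with probability at most $2n^{-10a}$. There are at most $n^{2a+2}$ such bipartitions, and summing over $a\ge1$ gives at most $3n^{-6}$. Outside this event the sample is connected, and any spanning tree of it has the stated property. ∎

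*Proof of Lemma 3.* Start with $K=V$. Choose a centroid $c$ of $T[K]$, set $K_c=K$, and recurse on the components of $T[K]-c$. Each node is chosen once and lies in at most $h$ of the sets $K_c$. Also, $v\in K_c$ implies $K_v\subseteq K_c$.

Let $D_c$ consist of $c$ and its descendants in $K_c$. These $n$ sets are connected and satisfy (a). A tree edge leaving $K_c$ ends at one of at most $h-1$ earlier centroids, and each of these receives at most one such edge. Inside $K_c$, only the edge from $c$ to its parent leaves $D_c$. This proves (b).

Let $p(v)$ be the parent of the top node of $K_v$, if that parent exists. It is an earlier centroid, so $K_v\subset K_{p(v)}$. We claim that, for $c\ne v$,

$$v\in D_c\iff p(v)\in D_c.$$

If $v\in D_c$, then $K_v\subseteq K_c\setminus\{c\}$. So $p(v)$ exists, lies on the path from $c$ to $v$, and belongs to $D_c$. Conversely, if $p(v)\in D_c$, then $v\in K_{p(v)}\subseteq K_c$ and $v$ descends from $c$.

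Thus the clusters containing $v$ are $D_v,D_{p(v)},D_{p(p(v))},\dots$. The clusters are the subtrees of the forest with parent map $p$, so any two are nested or disjoint.

Set $x_S(D_c)=\mathbf 1_S(c)-\mathbf 1_S(p(c))$, where the last term is $0$ if $p(c)$ does not exist. The identity in (c) follows by telescoping. If $x_S(D_c)\ne0$, then some edge on the path from $c$ up to $p(c)$, or up to the root, crosses $S$. Its lower endpoint lies in $K_c$. Each crossing edge is therefore responsible for at most $h$ nonzero entries. ∎

*Proof of Lemma 4.* Fix $x\in\{-1,0,1\}^{\mathcal D}$ with $k\ge1$ nonzero entries. By Lemma 6, $x^\top(\hat M-M(w))x$ is a sum of $O(h^2bk)$ independent noise variables with coefficients at most $2$ in absolute value. There are at most $(2n)^k$ such vectors. Apply (1) with $t$ a large multiple of $kh$, and take a union bound over $x$ and $k$. With probability at least $1-n^{-4}$, all such $x$ satisfy

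$$|x^\top(\hat M-M(w))x|=O(s\,h^{3/2}\sqrt b\,k).$$

By Lemma 3(c), $u=w$ then satisfies (2) for some $\eta=O(sh^{5/2}\sqrt b)$. Any solution $u$ consequently has $|u(\delta S)-w(\delta S)|\le\frac\eta2T(\delta S)$ for every cut. Adding $\frac\eta2\mathbf 1_T$ gives the claim. ∎

## Appendix B: Assignment cost and the public topology

### B.1 Bounds on the assignment

We use Mader's theorem [7, Theorem 1.4.3]: for every integer $j\ge1$, a graph of average degree at least $4j$ has a $(j+1)$-connected subgraph.

*Proof of Lemma 5.* By Lemma 1, $\nu_{ij}\le b$. For $1\le t\le b$, let $H_t$ be the graph on $\{1,\dots,k\}$ whose edges are the pairs with $\nu_{ij}\ge t$. Put $q=\lfloor b/t\rfloor+1\le2b/t$.

Suppose $H_t$ has average degree at least $8q$. Then it has a $(2q+1)$-connected subgraph $H'$. Choose a set $A$ of $q$ vertices that is connected in $H'$, and let $B$ be the remaining vertices of $H'$. Then $B$ is connected in $H'$, and each vertex of $A$ has at least $q$ neighbors in $B$. We can therefore match $A$ into $B$ greedily.

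The sets $\bigcup_{i\in A}C_i$ and $\bigcup_{j\in B}C_j$ are disjoint and connected in $G$. The $q$ matched pairs supply a matching of size at least $qt>b$ between them, contradicting Lemma 1.

Hence $H_t$ has at most $4qk\le8kb/t$ edges. The claim follows from $\sum_{i<j}\nu_{ij}=\sum_{t=1}^b|E(H_t)|$. ∎

*Proof of Lemma 6.* By Lemma 3(b), removing a cluster $C$ from $T$ leaves at most $h$ components. By Lemma 1, $\delta C$ then has a vertex cover of size at most $hb$, so $\tau_{CD}\le hb$ for every $D$. There are at most $h|\mathcal K|$ unordered nested or equal pairs in $\mathcal K$. They contribute $O(h^2b|\mathcal K|)$.

For disjoint $C,D$, König's theorem shows that $\tau_{CD}$ is the size of a maximum matching between them. Mark each member of $\mathcal K$ independently with probability $\mu=1/(4h)$, and keep the maximal marked sets. The kept sets are disjoint, and their expected number is at most $\mu|\mathcal K|$. A given disjoint pair is kept with probability at least $\mu^2(1-2h\mu)=\mu^2/2$. Let $\Sigma$ be the sum of $\tau_{CD}$ over unordered disjoint pairs in $\mathcal K$. Lemma 5 gives

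$$\tfrac12\mu^2\,\Sigma\le8b(1+\ln b)\,\mu|\mathcal K|,$$

so $\Sigma=O(h^2b|\mathcal K|)$. ∎

### B.2 Lower bound on every topology

Fix an $\varepsilon$-LWDP protocol and include its public coins in the transcript $\pi$. The transcript laws for different inputs are mutually absolutely continuous. Their densities factor as $p(\pi\mid w)=\prod_vp_v(\pi,w^v)$, where $p_v$ is the product of the likelihoods of the answers of $v$. A unit change in $w^v$ changes $p_v$ by a factor of at most $e^\varepsilon$.

**Lemma 7.** Let $q\le1/\varepsilon$ be a positive integer, and let $g_e=p(\pi\mid w+q\mathbf 1_e)/p(\pi\mid w)$. Then $|g_e-1|\le7q\varepsilon$. If $e$ and $f$ share no endpoint and $\pi$ is generated from $w$, then $\mathbb E[(g_e-1)(g_f-1)]=0$.

*Proof.* Only two factors change, so $|g_e-1|\le e^{2q\varepsilon}-1\le7q\varepsilon$. For disjoint edges, the factorization shows that $g_eg_f$ is the likelihood ratio of $w+q\mathbf 1_e+q\mathbf 1_f$ against $w$. Thus $g_e$, $g_f$ and $g_eg_f$ all have mean one. ∎

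*Proof of Theorem 3.* Let $\ell=\lfloor\sqrt b/(40\varepsilon)\rfloor$, and assume $\ell\ge1$. Take a bond $(A,B)$ with $|A|\ge2$ that contains a matching of size $b$, and take spanning trees of both sides. Choose a leaf $z$ of the tree on $A$. If $b=1$, choose it off the matching edge. Deleting the matching edge at $z$, if there is one, leaves a matching $F$ with $|F|\ge b/2$.

Let $w_0$ give weight $\ell$ to the tree edge at $z$, weight $3\ell$ to the other tree edges, and weight $0$ to all remaining edges. Obtain $w_1$ by adding $2\ell$ units, each to an independent uniform edge of $F$.

Under $w_0$ the minimum cut value is $0$, and $\{z\}$ has weight $\ell$. Under $w_1$ the cut $\{z\}$ has weight $\ell$, and every other bipartition has weight at least $2\ell$. A value or a cut of error less than $\ell/2$ therefore distinguishes the two cases. This requires total variation distance at least $1/3$ between their transcripts.

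By Lemma 7 with $q=1$, adding one random unit to any input moves the transcript law by

$$\frac12\,\mathbb E\Big|\frac1{|F|}\sum_{e\in F}(g_e-1)\Big|\le\frac{7\varepsilon}{2\sqrt{|F|}}\le\frac{5\varepsilon}{\sqrt b}.$$

The total distance is at most $10\ell\varepsilon/\sqrt b\le1/4$, so error less than $\ell/2$ is impossible. ∎

For local edge privacy on simple graphs with fixed $\varepsilon\le1$, start instead from two disjoint cliques of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Add $\lfloor c\sqrt n\rfloor$ edges, drawn without replacement from a matching of size $\lfloor n/2\rfloor$ between the cliques, for a small constant $c$. The same calculation gives error $\Omega(\sqrt n)$ for the edge connectivity. The upper bound is Algorithm 1 on $K_n$ with budget $\varepsilon/2$ per node.

### B.3 Polynomial-time variants

*Proof of Theorem 4.* Only the fitting step changes. It suffices to establish Lemma 4 with the corresponding $\eta$.

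Let $\Gamma=\max_C\sum_D\tau_{CD}$. Each $D$ is a vertex cover of $\delta D$, so $\Gamma\le\sum_D|D|\le hn$. Each edge leaves at most $2h$ clusters and $|\delta C|\le hb\,d_{\max}$, so also $\Gamma\le2h^2b\,d_{\max}$.

With high probability all noise variables are $O(sh)$. Truncate them symmetrically at this level. The matrix Bernstein inequality [26] states that independent centered symmetric $n\times n$ matrices with $\|X_i\|\le R_0$ satisfy

$$\Pr\Big[\big\|\textstyle\sum_iX_i\big\|\ge t\Big]\le2n\exp\Big(-\frac{t^2/2}{\|\sum_i\mathbb EX_i^2\|+R_0t/3}\Big).$$

Take one $X_i$ for each noise variable in $\hat M$. Then $\sum_i\mathbb EX_i^2$ is diagonal with entries $O(s^2\Gamma)$. Thus, with probability at least $1-n^{-4}$, we have $\|\hat M-M(w)\|\le R$ for some $R=O(s\sqrt{\Gamma h}+sh^2)$ that the server can compute.

The server finds $u\ge0$ with $\|M(u)-\hat M\|\le2R$ by the ellipsoid method. This is possible in polynomial time because $w$ is feasible with slack. Then

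$$|u(\delta S)-w(\delta S)|\le3R\|x_S\|_2^2\le3Rh\,T(\delta S),$$

and $y=u+3Rh\mathbf 1_T$ satisfies Lemma 4 with $\eta=6Rh$.

Now let $G$ be planar. By (1), with probability at least $1-n^{-4}$, all entries of $\hat M-M(w)$ are bounded by a computable $R'=O(sh\sqrt{\max\tau_{CD}})=\tilde O(s\sqrt b)$. The server solves the linear program $u\ge0$, $|M(u)_{CD}-\hat M_{CD}|\le R'$ for all $C,D$. Entries with $\tau_{CD}=0$ vanish in both $M(u)$ and $M(w)$.

Among $k$ disjoint connected sets of a planar graph, at most $3k$ pairs are adjacent. The marking argument of Lemma 6 therefore shows that any $\mathcal K\subseteq\mathcal D$ has $O(h|\mathcal K|)$ pairs with $\tau_{CD}>0$. Hence $|u(\delta S)-w(\delta S)|=O(R'h^2)\,T(\delta S)$, and adding the corresponding multiple of $\mathbf 1_T$ finishes the proof. ∎

## Appendix C: Protocol with $O(\log\log n)$ rounds

Treat missing edges as edges of weight zero. We first assume $\lambda\ge\Lambda$, for a threshold $\Lambda=\tilde O(\sqrt n/\varepsilon)$ fixed below, and remove this assumption in Section C.4. Write $a(S)=w(\delta S)/\lambda\ge1$. Each high-probability statement below fails with probability at most $n^{-4}$.

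### C.1 Measuring along a path

The server maintains an ordering of $V$, viewed as a path $P$. Halving the ordering recursively gives a binary tree of intervals with at most $h$ levels. In a round with budget $\varepsilon'$, every node $v$ releases its total weight to every interval $J$, plus noise $Z_{v,J}$ of scale $s=h/\varepsilon'$. We will have $s=\tilde O(1/\varepsilon)$.

For a cut $S$, partition $V$ into the maximal intervals that lie on one side of $S$. There are at most $2hP(\delta S)$ of them. For each pair $I,J$ of these intervals on opposite sides, add the reports about the longer one made by the nodes of the shorter one, breaking ties by position. Call the total $\hat w(S)$.

The error $Z(S)=\hat w(S)-w(\delta S)$ is a sum of distinct noise variables. Let $\mathcal I(S)$ be their index set. For $S\in\{\emptyset,V\}$, set $\mathcal I(S)=\emptyset$ and $Z(S)=0$. The pair $I,J$ contributes $\min\{|I|,|J|\}$ indices, so

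$$|\mathcal I(S)|\le2h\,|S|\,P(\delta S).\tag{3}$$

Suppose that $\mathbf 1_S-\mathbf 1_B$ changes value along $d$ edges of $P$. Then

$$|\mathcal I(S)\,\triangle\,\mathcal I(B)|\le4hnd.\tag{4}$$

To see this, take a non-root interval in the partition for $S$. Its parent meets both sides of $S$. If $\mathbf 1_S-\mathbf 1_B$ is constant on the parent, that constant must be $0$. The interval then also occurs in the partition for $B$, on the same side. The same holds with $S$ and $B$ exchanged. So each partition has at most $2hd$ exceptional intervals, and the pairs involving any one of them contribute at most $n$ indices.

**Updating the path.** After a round, the server computes a function $U$ on cuts that is meant to satisfy $U(S)\ge w(\delta S)$. It chooses the path $P'$ that minimizes $\max_SP'(\delta S)/U(S)$, or any path if $U$ is not positive.

Let $\phi=2\theta$. The depth-first order of a thin tree of $w$ crosses every cut at most $\phi\,a(S)$ times. Therefore, whenever $U$ is a valid upper bound,

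$$P'(\delta S)\le\phi\,U(S)/\lambda\quad\text{for all }S.\tag{5}$$

A phase starts from the invariant $P(\delta S)\le4\phi\,a(S)+A$ for all $S$, where $A>1$ is known and initially equals $n$. It consists of four rounds for small sets and one round for large sets.

### C.2 Rounds for small sets

At most $2n^j$ sets have $P(\delta S)=j$. By (1) and (3), with high probability every cut satisfies

$$|Z(S)|\le\sigma\sqrt{|S|}\,P(\delta S),\qquad\sigma=O(sh).$$

Take $U(S)=\hat w(S)+\sigma\sqrt{|S|}\,P(\delta S)$. If $\Lambda\ge4\phi\sigma\sqrt n$, then (5) gives

$$P'(\delta S)\le\phi\,a(S)+\tfrac12\sqrt{|S|/n}\;P(\delta S).$$

After four such rounds, $P(\delta S)\le4\phi\,a(S)+A(|S|/n)^2$. Put $k=\sqrt A$ and call a set *small* if it has at most $n/k$ nodes. The invariant still holds, and in addition

$$P(\delta C)\le5\phi\,a(C)\quad\text{for every small }C.\tag{6}$$

### C.3 Round for large sets

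We use Räcke's decomposition [24, 3], in the analysis only. For nonnegative weights $w$ with $\lambda(w)>0$, there is a rooted tree of height $O(\log n)$ whose vertices are subsets of $V$. The root is $V$, the leaves are the singletons, and the children of each set partition it. Give the edge above $C$ capacity $w(\delta C)$. Then any demands between leaves that are routable in the tree are routable under $w$ with congestion $\rho=O(\log^4n)$.

By max-flow min-cut, every cut $S$ therefore has a $0/1$ labeling of the tree with two properties. It agrees with $\mathbf 1_S$ on the leaves, and

$$\sum_{C\text{ labeled differently from its parent}}w(\delta C)\le\rho\,w(\delta S).\tag{7}$$

**Lemma 8.** Suppose the invariant and (6) hold. With high probability every cut satisfies $|Z(S)|\le\kappa\,(a(S)+A^{3/4})$, where $\kappa=\tilde O(s\sqrt n)$ depends only on $s$ and $n$.

*Proof.* Fix one labeling for each $S$. Let $B(S)$ contain the nodes $v$ for which the lowest tree set that contains $v$ and is not small has label $1$. Each level of the tree has at most $k$ sets that are not small. So all sets $B(S)$ lie in one family $\mathcal B$ of size $2^{O(kh)}$, which does not depend on this round's noise.

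By telescoping, $\mathbf 1_S-\mathbf 1_{B(S)}$ is a signed sum of the indicators of the small sets that appear in (7). By (6) and (7), it changes value along $d\le5\phi\rho\,a(S)$ edges of $P$. In particular,

$$P(\delta B(S))\le P(\delta S)+d\le A+9\phi\rho\,a(S).$$

Apply (1) and (3) to every member of $\mathcal B$, with $t=O(kh)$. With high probability, every $S$ satisfies

$$|Z(B(S))|\le\tilde O(s\sqrt n)\Big(\sqrt{k(A+a(S))}+k\Big)\le\tilde O(s\sqrt n)\big(a(S)+A^{3/4}\big).$$

By (4), $Z(S)-Z(B(S))$ is a signed sum of $\tilde O(n\,a(S))$ noise variables. At most $2n^{2i}$ sets have $\lceil a(S)\rceil=i$. Applying (1) to them with $t=O(ih)$ gives $|Z(S)-Z(B(S))|\le\tilde O(s\sqrt n)\,a(S)$ for all $S$. Adding the two bounds proves the lemma. ∎

Set $\Lambda=4\phi\max\{\kappa,\sigma\sqrt n\}$. Then $\kappa\,a(S)\le w(\delta S)/2$. The function $U(S)=2(\hat w(S)+\kappa A^{3/4})$ therefore satisfies

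$$w(\delta S)\le U(S)\le3w(\delta S)+4\kappa A^{3/4}.$$

By (5), $P'(\delta S)\le3\phi\,a(S)+A^{3/4}$. The invariant now holds with $A^{3/4}$ in place of $A$.

### C.4 Proof of Theorem 5

After $O(\log\log n)$ phases, $A\le2$. Perform one more round for small sets, and output a cut that minimizes its function $U$. Comparing with a minimum cut of $w$, the output has weight at most

$$\lambda+2\sigma\sqrt n\,(4\phi+2)\le\lambda+3\Lambda.$$

It remains to remove the assumption $\lambda\ge\Lambda$. Let $w_\beta$ add the public weight $\beta$ to every pair of nodes. The server can convert reports about $w$ into reports about $w_\beta$, and the analysis above holds for real weights. Run the procedure in parallel for $\beta=0$ and for $\beta=2^i\Lambda/n^2$ with $0\le i\le h$. Divide budget $\varepsilon/2$ evenly among all runs and rounds, so that $s=\tilde O(1/\varepsilon)$. Privacy does not depend on the assumption.

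If $\lambda\ge\Lambda$, the run with $\beta=0$ succeeds. Suppose $\lambda<\Lambda$. The smallest positive $\beta$ has $\lambda(w_\beta)<2\Lambda$, the largest has $\lambda(w_\beta)\ge\Lambda$, and doubling $\beta$ at most doubles $\lambda(w_\beta)$. Some run therefore has $\Lambda\le\lambda(w_\beta)\le2\Lambda$. It returns a cut of $w$-weight at most $5\Lambda$.

In a last round with budget $\varepsilon/2$, for each of the $O(h)$ candidate cuts, each node inside the cut reports its noisy weight to the other side. By (1), every candidate is evaluated to within $\tilde O(\sqrt n/\varepsilon)$. The server returns the candidate with the smallest estimate, together with that estimate. ∎

## Appendix D: Lower bound on the number of rounds

### D.1 Hard instances

Let $N$ be the largest power of two below $n$, and call $N$ fixed nodes the *core*. Let $K$ be the largest power of two with $K^{6\cdot8^r}\le N$. If $K$ is below a sufficiently large absolute constant, then $n^{8^{-r}/6}=O(1)$ and Theorem 6 follows from Theorem 3. We therefore assume that $K$ is large. Set

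$$q=\lfloor1/\varepsilon\rfloor,\qquad\ell=\lceil K\sqrt N\rceil,\qquad k_t=2K^{8^{r-t}-1}\quad(0\le t\le r).$$

Let $\mathcal P_0$ be a fixed partition of the core into $k_0$ equal blocks. For $1\le t\le r$, obtain $\mathcal P_t$ by merging the blocks of $\mathcal P_{t-1}$ uniformly at random into $k_t$ equal groups. Thus $\mathcal P_r$ has two blocks. Write $\mathcal P=(\mathcal P_0,\dots,\mathcal P_r)$.

The base weights $w_0$ put weight $2\ell q$ on a fixed spanning tree of each block of $\mathcal P_0$. Each node outside the core is attached to a core node by one edge. That edge has weight $\ell q$ for one special node $z$, and weight $2\ell q$ for the others.

For $1\le t\le r+1$, level $t$ consists of $2\ell k_{t-1}^2$ *draws*, which are independent given $\mathcal P$. A draw is an ordered pair $(u,v)$ of core nodes. It adds $q$ to $w_{uv}$, and does nothing if $u=v$. A *null* draw is uniform over all ordered pairs. A *planted* draw at level $t$ is uniform over the ordered pairs that lie within a block of $\mathcal P_{\min\{t,r\}}$. The total number $m$ of draws satisfies

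$$m\le4\ell k_0^2\le N/k_0,\tag{8}$$

because $8Kk_0^3=64K^{3\cdot8^r-2}\le\sqrt N$.

In the **disconnected case**, all draws are planted. Then $\lambda=0$, while $\{z\}$ has weight $\ell q$.

In the **connected case**, levels $1,\dots,r$ are planted and level $r+1$ is null. Let $\mathcal P_{r+1}$ have the core as its only block. Two blocks of $\mathcal P_{t-1}$ inside one block of $\mathcal P_t$ are joined by at least $4\ell$ level-$t$ draws in expectation. By a Chernoff bound, with probability at least $19/20$, every such pair at every level is joined by at least $2\ell$ draws.

On this event, every cut that splits the core has weight at least $2\ell q$, as one sees by taking the least $t$ for which it splits a block of $\mathcal P_t$. Hence $\lambda=\ell q$, and every bipartition other than the one given by $\{z\}$ has weight at least $2\ell q$.

### D.2 One partition per round

A *$t$-schedule* declares each draw to be planted or null, with all draws of levels at most $t$ planted. Let $\pi_t$ be the transcript of the first $t$ rounds.

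**Lemma 9.** For $0\le t\le r$, the laws of $(\mathcal P,\pi_t)$ under any two $t$-schedules have total variation distance at most $1/(10k_t)$.

*Proof.* The case $t=0$ is immediate. Let $t\ge1$ and assume the claim for $t-1$. All implied constants below are absolute.

First consider two $t$-schedules that differ in a single draw. When planted, this draw uses $\mathcal P_j$ for some $j\ge t$. Let $w$ be the random input with this draw omitted, and generate $\pi_t$ from $w$. Define $g_{uv}$ as in Lemma 7 for the first $t$ rounds, with $g_{uu}=1$. Put

$$\chi_{uv}=k_j\,\mathbf 1\{u,v\text{ lie in the same block of }\mathcal P_j\}-1.$$

Then $|\chi_{uv}|\le k_t$ and $\sum_v\chi_{uv}=0$. The distance between the two schedules is at most $\frac12N^{-2}\,\mathbb E|X|$, where

$$X=\sum_{u,v}\chi_{uv}(g_{uv}-1).$$

We show that $\mathbb EX^2=O(k_t^2N^3/k_{t-1})$.

*Step 1: reduction to triples.* Condition on $(\mathcal P,w)$ and expand the square. By Lemma 7, terms from disjoint pairs vanish. Terms that involve only two nodes contribute $O(k_t^2N^2)$. What remains is

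$$4\sum_{u,v,v'\text{ distinct}}\mathbb E\big[\chi_{uv}\chi_{uv'}\Phi_{uvv'}\big],\qquad\Phi_{uvv'}=\mathbb E\big[(g_{uv}-1)(g_{uv'}-1)\mid\mathcal P,w,\pi_{t-1}\big].$$

The queries of round $t$ are determined by $\pi_{t-1}$. Also, $g_{uv}$ depends only on $\pi_{t-1}$ and on the inputs and round-$t$ answers of $u$ and $v$. Thus $\Phi_{uvv'}$ is a function of $\pi_{t-1},w^u,w^v,w^{v'}$, and its absolute value is at most $49$.

*Step 2: removing the inputs.* Let $\Phi^0_{uvv'}(\pi_{t-1})$ be the same function evaluated at the base inputs $w_0^u,w_0^v,w_0^{v'}$. The draws touch at most $2m$ nodes, so $\Phi$ and $\Phi^0$ differ on at most $6mN^2$ triples. By (8), replacing $\Phi$ with $\Phi^0$ changes the sum by $O(k_t^2N^3/k_0)$. Each term is now a bounded function of $(\mathcal P,\pi_{t-1})$.

*Step 3: changing the law.* Restoring the omitted draw as a null draw changes the law of $(\mathcal P,\pi_{t-1})$ by at most $7/\sqrt N$. This follows from Lemma 7, since at most $4N^3$ pairs of ordered pairs share a node. The result is a $(t-1)$-schedule. By induction, its law is within $1/(10k_{t-1})$ of the law for the schedule in which all levels $t,\dots,r+1$ are null. Since $\sqrt N\ge k_0$, passing to this last schedule changes the sum by $O(k_t^2N^3/k_{t-1})$.

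*Step 4: symmetry.* Under the last schedule, condition on $\mathcal P_0,\dots,\mathcal P_{t-1}$ and $\pi_{t-1}$. The partition $\mathcal P_j$ is still a uniformly random equal grouping of the blocks of $\mathcal P_{t-1}$.

At most $3N^3/k_{t-1}$ triples have two nodes in one block of $\mathcal P_{t-1}$. For any other triple, note that $\chi_{uv'}$ depends on $v'$ only through its block in $\mathcal P_{t-1}$, and that it sums to zero over all these blocks. Its sum over the $k_{t-1}-2$ blocks containing neither $u$ nor $v$ is therefore $-\chi_{uu}-\chi_{uv}$. These blocks are exchangeable, so the conditional expectation of $\chi_{uv}\chi_{uv'}$ has absolute value at most $2k_t^2/(k_{t-1}-2)$. This proves the bound on $\mathbb EX^2$.

Changing one draw thus moves the law by $O(k_t/\sqrt{Nk_{t-1}})$. Two $t$-schedules differ in at most $4\ell k_t^2$ draws, so their distance is

$$O\Big(\frac{Kk_t^3}{\sqrt{k_{t-1}}}\Big)=O\Big(\frac{K^{-5/2}}{k_t}\Big)\le\frac1{10k_t}$$

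for large $K$. ∎

*Proof of Theorem 6.* The connected and disconnected cases are both $r$-schedules. By Lemma 9, their transcripts have distance at most $1/20$. A value or a cut of error less than $\ell q/2$, obtained with probability $2/3$, would distinguish them with advantage at least $1/3-1/20$. Hence $\alpha\ge\ell q/2\ge K\sqrt N/(4\varepsilon)$. Finally, $K\ge\frac12N^{8^{-r}/6}$ and $N\ge n/2$, which gives the stated bound. ∎
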